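# A Direct Stability Analysis of Foot-Placement Control for Humanoid Walking on Swaying Rigid Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract**—Walking on a swaying surface requires a controller that accounts for persistent ground motion. Gao et al. proposed such a controller and stated two stability theorems for models with fixed landing times, one for a pendulum and one for the full-order error dynamics. This paper replaces their Floquet and multiple-Lyapunov-function arguments with one $2\times2$ matrix identity and one induction. The pendulum theorem is recovered in full. For the full-order model, we assume bounded model discrepancy, a reset map that is uniformly bounded and Lipschitz on bounded sets, and sufficiently fast output tracking. We prove that the error then decays geometrically, up to a term proportional to the discrepancy. A counterexample shows that the Lyapunov stability asserted in the original full-order theorem does not follow from its hypotheses. Under our assumptions, that conclusion holds exactly when the discrepancy along solutions tends to zero with the initial error.

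## I. Introduction

Humanoid robots working on ships and trains must walk on a dynamic rigid surface (DRS), that is, on ground that accelerates. With passive ankles, their main means of balance is the choice of the next foothold.

Gao et al. [1] extended the angular-momentum-based linear inverted pendulum (ALIP) to swaying ground. They placed a footstep law for the resulting ALIP-DRS model above a high-gain tracking controller. Their Theorem 1 states that the periodic ALIP-DRS motion is exponentially stable. Their Theorem 2, the main stability theorem, states that the origin of the full-order error system is Lyapunov stable if two convergence rates are sufficiently high.

This paper gives short, self-contained proofs for both models. The second theorem needs a correction, because it is false as literally stated. We prove it with the weakest possible additional hypothesis, and we give an error bound that holds without that hypothesis. All comments concern the September 2024 text [1], rather than the later journal article [2].

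### A. Related work

*1) Foot placement for pendulum models:* Choosing a foothold to prescribe the angular momentum one step ahead is due to Gong and Grizzle [3]. Xiong and Ames [4] use deadbeat stepping and treat the mismatch between robot and pendulum as a bounded disturbance, which confines the reduced-order error to an invariant set. Proposition 2 below is an explicit form of their idea.

For swaying ground, [1] and its precursor [5] invoke the Floquet theory of impulsive systems [6]. The authors of [1] also observe that their monodromy matrix has zero eigenvalues and that convergence takes finite time. Their full-order proof, however, uses only exponential stability.

*2) Stability of full-order models:* The principle that fast output convergence overcomes the expansion caused by impacts appears in Morris and Grizzle [7] and Ames et al. [8]. The argument in [1] forms a weighted sum of a continuous-time and a discrete-time Lyapunov function and appeals to Branicky's theorem [9].

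The closest later result known to us is that of Esteban et al. [10]. They obtain input-to-state stability, in the sense of Sontag [11], from a converse Lyapunov theorem and two further stability-transfer theorems. Their model has state-triggered impacts and a hybrid invariant manifold, so its scope differs from ours. The distinction between vanishing and nonvanishing perturbations used below is classical [12, Ch. 9].

### B. Contribution

The simplification comes from carrying the deadbeat property into the full-order analysis. The unactuated error is then a sum of at most four terms, and the actuated error inherits its bound by induction. The results are:

- (a) A direct proof of [1, Thm. 1], including existence and uniqueness of the periodic solution for periodic data (Theorem 1).
- (b) A full-order error bound and a necessary and sufficient condition for Lyapunov stability, under bounded discrepancy, a uniformly regular reset map, and an explicit gain condition (Theorem 2).
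- (c) A smooth counterexample to the literal statement of [1, Thm. 2] (Proposition 3).

Section II recalls the pendulum model, and Section III proves its stability. Section IV treats the full-order model. Sections V and VI discuss the results and conclude. No proof relies on a cited stability theorem.

## II. ALIP-DRS Model

This section recalls the reduced-order model of [1] and fixes notation.

Let $T>0$ be the step duration and $T_k:=kT$. Landings occur at $T_k$ for $k\ge1$. *Step $k$*, for $k\geq0$, runs from $T_k^+$ to $T_{k+1}^-$ and includes both one-sided values. Solutions are right-continuous. Unless stated otherwise, norms are Euclidean or induced by the Euclidean norm, and $\mathbf e_i$ is the $i$th coordinate vector.

### A. Continuous-Phase Dynamics

The sagittal state $\mathbf x=[x_{SC},L_{y,S}]^\intercal$ consists of the center-of-mass position relative to the contact point and the angular momentum about that point. For mass $m$, height $H$, gravity $g$, and continuous surface velocity $\dot x_S$,

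$$
\dot{\mathbf x}=\mathbf A\mathbf x+\mathbf f(t),\qquad
\mathbf A=\begin{bmatrix}0&\frac1{mH}\\ mg&0\end{bmatrix},\qquad
\mathbf f(t)=-\dot x_S(t)\,\mathbf e_1 .
\tag{1}
$$

Put $l:=\sqrt{g/H}$, $c:=\cosh(lT)$, and $\sigma:=mHl\sinh(lT)>0$. Since $\mathbf A^2=l^2\mathbf I$,

$$
\mathbf E:=e^{\mathbf AT}=\begin{bmatrix}c&(c^2-1)/\sigma\\ \sigma&c\end{bmatrix}.
\tag{2}
$$

### B. Discrete Foot Switching

A step of length $u_x$ resets the state to $\mathbf x^+=\mathbf x^--u_x\mathbf e_1$.

In the coordinates $[y_{SC},-L_{x,S}]^\intercal$, the frontal model and footstep law of [1] have the same form as the sagittal ones. We use these coordinates, so the next section covers both planes.

## III. ALIP-DRS Footstep Control and Stability Analysis

This section derives the key identity and deduces the reduced-order theorem from it.

### A. Closed-Loop Model

Let $\bar L_k$ be the desired angular momentum at $T_k^-$, and let

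$$
V_k:=\mathbf e_2^\intercal\int_{T_k}^{T_{k+1}}e^{\mathbf A(T_{k+1}-\tau)}\mathbf f(\tau)\,d\tau .
$$

The footstep law of [1] at $T_k$ is $u_x=x_{SC}^--(\bar L_{k+1}-V_k-cL_{y,S}^-)/\sigma$. The closed loop therefore consists of (1) and the reset

$$
\mathbf x^+=\mathbf J\mathbf x^-+\frac{\bar L_{k+1}-V_k}{\sigma}\,\mathbf e_1,\qquad
\mathbf J:=\begin{bmatrix}0&-c/\sigma\\0&1\end{bmatrix}.
\tag{3}
$$

**Proposition 1 (Two landings erase the state).** $\mathbf J\mathbf E\mathbf J=\mathbf 0$. ◇

*Proof:* Write $\mathbf J=\mathbf v\mathbf e_2^\intercal$ with $\mathbf v=[-c/\sigma,1]^\intercal$. By (2), $\mathbf e_2^\intercal\mathbf E\mathbf v=[\sigma,c]\,\mathbf v=0$. □

### B. Closed-Loop Stability

Define

$$
\gamma:=\max_{0\le\tau\le T}\|e^{\mathbf A\tau}\|,\qquad \Gamma:=\gamma^2\|\mathbf J\|.
$$

Both $\gamma$ and $\|\mathbf J\|$ are at least one. Hence $\Gamma$ bounds the norm of any product of at most one factor $\mathbf J$ and at most two factors $e^{\mathbf A\tau}$ with $0\le\tau\le T$.

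**Theorem 1 (Exponential stability of ALIP-DRS).** The difference $\mathbf z$ of two solutions of (1), (3) on $[t_0,\infty)$ vanishes from the second landing after $t_0$ onward. For every $\lambda>0$,

$$
\|\mathbf z(t)\|\le\Gamma e^{2\lambda T}e^{-\lambda(t-t_0)}\|\mathbf z(t_0)\|,\qquad t\ge t_0 .
\tag{4}
$$

Suppose also that $\dot x_S$ has period $T_{DRS}$, that $T_{sys}:=N_1T=N_2T_{DRS}$ for positive integers $N_1,N_2$, and that $\bar L_{k+N_1}=\bar L_k$ for all $k$. Then there is exactly one $T_{sys}$-periodic solution, and it is globally exponentially stable. ◇

*Proof:* The difference obeys $\dot{\mathbf z}=\mathbf A\mathbf z$ and $\mathbf z^+=\mathbf J\mathbf z^-$. Two consecutive landings and the step between them multiply it by $\mathbf J\mathbf E\mathbf J=\mathbf 0$. The second landing occurs by time $t_0+2T$, and before it $\|\mathbf z(t)\|\le\Gamma\|\mathbf z(t_0)\|$. This gives (4).

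In the periodic case, take any solution $\mathbf x$ on $[0,\infty)$. Its shift $\mathbf x(\cdot+T_{sys})$ is also a solution, so the two agree for $t\ge2T$. Thus $\mathbf x(\cdot+2T_{sys})$ is a periodic solution. Its uniqueness and stability follow from (4). □

The condition on $\bar L_k$ holds for a constant command, and for the alternating lateral command of [1] when $N_1$ is taken even. It is needed only for the existence of the periodic solution, which [1, Thm. 1] presupposes.

## IV. Stability Analysis for Full-Order Model

This section applies the same identity to the hybrid error dynamics of the complete robot.

### A. Closed-Loop Error Dynamics

*1) State and dynamics:* Let $\mathbf x_h$ collect the output tracking errors and their derivatives. Let $\mathbf x_\eta\in\mathbb R^4$ be the deviation of the unactuated state from the periodic ALIP-DRS solution. Write $\mathbf X=(\mathbf x_h,\mathbf x_\eta)$ and $\|\mathbf X\|:=\max\{\|\mathbf x_h\|,\|\mathbf x_\eta\|\}$. The system studied in [1, Sec. V] is

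$$
\begin{aligned}
\dot{\mathbf x}_h&=\mathbf A_h\mathbf x_h, &
\dot{\mathbf x}_\eta&=\mathbf A_\eta\mathbf x_\eta+\mathbf d_A, && t\ne T_k,\\
\mathbf x_h^+&=\boldsymbol\Delta_h(T_k,\mathbf X^-),\quad &
\mathbf x_\eta^+&=\boldsymbol\Delta_\eta\mathbf x_\eta^-+\mathbf d_\Delta,\quad && t=T_k,
\end{aligned}
\tag{5}
$$

where

$$
\mathbf A_h=\begin{bmatrix}\mathbf 0&\mathbf I\\-\mathbf K_p&-\mathbf K_d\end{bmatrix},\qquad
\mathbf A_\eta=\operatorname{diag}(\mathbf A,\mathbf A),\qquad
\boldsymbol\Delta_\eta=\operatorname{diag}(\mathbf J,\mathbf J).
$$

Here $\mathbf K_p$ and $\mathbf K_d$ are the tracking gains. The model discrepancies $\mathbf d_A$ and $\mathbf d_\Delta$ may depend on time and on the whole state.

The blocks of $\boldsymbol\Delta_\eta$ are printed in [1] as the increment matrices $\mathbf J-\mathbf I$. We use $\mathbf J$, as the footstep law (3) requires. With the printed blocks, the unperturbed step map would have the unstable eigenvalue $-2c$.

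*2) Assumptions:* As in [1], solutions are taken to exist for $t\ge0$. We assume:

- **(A1)** There are $r,L_A,L_\Delta>0$ such that $\|\mathbf d_A\|\le L_A$ and $\|\mathbf d_\Delta\|\le L_\Delta$ along every solution with $\|\mathbf X(0)\|\le r$.
- **(A2)** On each bounded set, the maps $\boldsymbol\Delta_h(T_k,\cdot)$ are bounded and Lipschitz, uniformly in $k$.

Assumption (A1) is the discrepancy hypothesis of [1]. Assumption (A2) makes explicit the regularity used there, where $\boldsymbol\Delta_h$ is continuously differentiable and its constants are taken independent of $k$. It holds for every continuously differentiable reset map that repeats after finitely many steps.

*3) Size of the discrepancy:* Along a solution, define on step $k$

$$
\mathbf w(t):=\int_{T_k}^{t}e^{\mathbf A_\eta(t-\tau)}\mathbf d_A(\tau)\,d\tau,
$$

and set

$$
D:=\sup_{t\ge0,\;k\ge1}\max\big\{\|\mathbf w(t)\|,\ \|\mathbf d_\Delta(T_k)\|,\ \|\boldsymbol\Delta_h(T_k,\mathbf 0)\|\big\}.
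$$

If $\|\mathbf X(0)\|\le r$, then

$$
D\le\bar D:=\max\Big\{\gamma TL_A,\ L_\Delta,\ \sup_k\|\boldsymbol\Delta_h(T_k,\mathbf 0)\|\Big\}<\infty .
$$

The origin is *Lyapunov stable* if, for every $\varepsilon>0$, there is $\delta>0$ such that $\|\mathbf X(0)\|\le\delta$ implies $\sup_t\|\mathbf X(t)\|\le\varepsilon$.

### B. Boundedness of the Unactuated Error

Fix any desired decay factor $\rho\in(0,1)$.

**Proposition 2 (Step-wise bound on $\mathbf x_\eta$).** On step $k$, every solution of (5) satisfies

$$
\|\mathbf x_\eta(t)\|\le b_k:=\Gamma\big(\rho^{k-1}\|\mathbf X(0)\|+4D\big).
\tag{6}
$$

◇

*Proof:* Write $\boldsymbol\eta_k=\mathbf x_\eta(T_k^+)$, $\mathbf w_k=\mathbf w(T_k^-)$, $\mathbf d_k=\mathbf d_\Delta(T_k)$, and $\mathbf E_\eta=e^{\mathbf A_\eta T}$. Variation of constants gives

$$
\mathbf x_\eta(t)=e^{\mathbf A_\eta(t-T_k)}\boldsymbol\eta_k+\mathbf w(t)
\tag{7}
$$

on step $k$. Hence $\boldsymbol\eta_k=\boldsymbol\Delta_\eta(\mathbf E_\eta\boldsymbol\eta_{k-1}+\mathbf w_k)+\mathbf d_k$ for $k\ge1$. Substitute this recursion into itself once. Since $\boldsymbol\Delta_\eta\mathbf E_\eta\boldsymbol\Delta_\eta=\mathbf 0$ by Proposition 1,

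$$
\boldsymbol\eta_k=\boldsymbol\Delta_\eta(\mathbf E_\eta\mathbf d_{k-1}+\mathbf w_k)+\mathbf d_k,\qquad k\ge2 .
$$

Thus (7) is a sum of at most four terms. One of them involves $\boldsymbol\eta_0$ if $k\le1$, and its norm is at most $\Gamma\|\mathbf X(0)\|\le\Gamma\rho^{k-1}\|\mathbf X(0)\|$. Every other term has norm at most $\Gamma D$. □

### C. Main Stability Theorem

Let $R:=\Gamma(r/\rho+4\bar D)$, and let $\ell$ be a common Lipschitz constant of the maps $\boldsymbol\Delta_h(T_k,\cdot)$ on the ball $\|\mathbf X\|\le R$.

**Theorem 2 (Error bound and stability criterion for the full-order model).** Assume (A1), (A2), and the gain condition

$$
\|e^{\mathbf A_hT}\|\le\theta:=\frac{\rho}{\ell+1}.
\tag{8}
$$

**(a)** There is a constant $C$ such that every solution of (5) with $\|\mathbf X(0)\|\le r$ satisfies, on each step $k$,

$$
\|\mathbf X(t)\|\le C\big(\rho^k\|\mathbf X(0)\|+D\big).
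\tag{9}
$$

**(b)** The origin is Lyapunov stable if and only if the following vanishing condition holds:

> **(V)** For every $\varepsilon>0$ there is $\delta>0$ such that $\|\mathbf X(0)\|\le\delta$ implies $D\le\varepsilon$. ◇

*Rationale of proof:* A landing turns an error of size $b_k$ into an output error of size at most $(\ell+1)b_k$. The next continuous phase reduces this to at most $\rho b_k\le b_{k+1}$. The same induction keeps every pre-impact state in the ball where $\ell$ is valid.

*Proof:* (a) The definition (6) gives

$$
\|\mathbf X(0)\|\le b_0,\qquad D\le b_k\le R,\qquad \rho b_k\le b_{k+1}.
$$

We claim that $\|\mathbf x_h(T_k^+)\|\le b_k/\theta$ for all $k\ge 0$. This holds for $k=0$ because $\theta<1$. If it holds for $k$, then (8) and (6) give $\|\mathbf X(T_{k+1}^-)\|\le b_k\le R$. Therefore

$$
\|\mathbf x_h(T_{k+1}^+)\|\le\ell b_k+D\le(\ell+1)b_k=\frac{\rho b_k}{\theta}\le\frac{b_{k+1}}{\theta},
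$$

which proves the claim.

Put $\gamma_h:=\max_{0\le\tau\le T}\|e^{\mathbf A_h\tau}\|\ge1$. The claim and (6) give $\|\mathbf X(t)\|\le\gamma_hb_k/\theta$ on step $k$. Hence (9) holds with $C=4\Gamma\gamma_h/(\rho\theta)$.

(b) Condition (V) and (9) imply stability. Conversely, stability forces a solution starting at $\mathbf 0$ to remain there, so $\boldsymbol\Delta_h(T_k,\mathbf 0)=\mathbf 0$ for all $k\ge1$. Solving (7) for $\mathbf w$ and the reset in (5) for $\mathbf d_\Delta$ then gives

$$
D\le(1+\Gamma)\sup_t\|\mathbf x_\eta(t)\|.
$$

Thus stability implies (V). □

**Remark 1 (Gain condition).** In [1], the output Lyapunov function satisfies $c_{h1}\|\mathbf x_h\|^2\le V_h\le c_{h2}\|\mathbf x_h\|^2$ and $\dot V_h\le-c_{h3}V_h$. These inequalities imply

$$
\|e^{\mathbf A_hT}\|^2\le(c_{h2}/c_{h1})\,e^{-c_{h3}T}.
$$

The hypothesis that $c_{h3}$ is sufficiently high is used there to make the right-hand side as small as required. In that sense it implies (8). The second rate hypothesis of [1], on $1/c_{\eta3}$, is not needed here.

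For $\mathbf K_p=\omega^2\mathbf I$ and $\mathbf K_d=2\omega\mathbf I$, the matrix $\mathbf A_h+\omega\mathbf I$ has square zero and norm $1+\omega^2$. Hence

$$
\|e^{\mathbf A_hT}\|\le\big(1+(1+\omega^2)T\big)e^{-\omega T}.
$$

With the data in (A1) and (A2) held fixed, as in [1], condition (8) holds for all large $\omega$.

**Remark 2 (A checkable case of (V)).** In addition to the hypotheses of Theorem 2, suppose that $\boldsymbol\Delta_h(T_k,\mathbf 0)=\mathbf 0$ for all $k$ and that

$$
\|\mathbf d_A\|\le\kappa\|\mathbf X\|,\qquad \|\mathbf d_\Delta\|\le\kappa\|\mathbf X^-\|,\qquad \kappa C\max\{1,\gamma T\}\le\tfrac12 .
$$

For $\|\mathbf X(0)\|\le r$, the number $S:=\sup_t\|\mathbf X(t)\|$ is finite by (9), and $CD\le S/2$. Applying (9) again gives $S\le2C\|\mathbf X(0)\|$, so the origin is Lyapunov stable. If $\kappa=0$, then $D=0$ and (9) gives local exponential stability.

### D. Necessity of the Correction

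Theorem 2 of [1] asserts Lyapunov stability without (V). Besides bounded discrepancy and a smooth reset, it assumes a Hurwitz matrix $\mathbf A_h$ with large $c_{h3}$, and a positive-definite quadratic function $V_\eta$ with

$$
V_\eta(\boldsymbol\eta_{k+1})\le c_{\eta3}V_\eta(\boldsymbol\eta_k)+c_{\eta4},
\tag{10}
$$

where $c_{\eta3}$ is small and $c_{\eta4}>0$. These hypotheses are insufficient even when the origin is an equilibrium.

**Proposition 3 (Bounded discrepancy does not imply Lyapunov stability).** For every $\alpha>0$, there is a system (5) with $\boldsymbol\Delta_h=\mathbf 0$, $\mathbf d_A=\mathbf 0$, and a smooth $\mathbf d_\Delta$ satisfying $\|\mathbf d_\Delta\|\le\alpha$, whose origin is an unstable equilibrium for all gains. The rates $c_{h3}$ and $1/c_{\eta3}$ can both be taken arbitrarily high. ◇

*Proof:* Let $\xi$ be the second entry of $\mathbf x_\eta$, and take

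$$
\mathbf d_\Delta=\alpha\tanh\!\Big(\frac{2\xi^-}{\sigma\alpha}\Big)\mathbf e_1 .
$$

The origin is an equilibrium. Start from $\mathbf x_h(0)=\mathbf 0$ and $\mathbf x_\eta(0)=a\mathbf e_1$ with $a>0$, and put $s_k:=\xi(T_k^-)/(\sigma\alpha)$. Since $\mathbf e_2^\intercal\mathbf E\mathbf J=\mathbf 0$ and $\mathbf e_2^\intercal\mathbf E\mathbf e_1=\sigma$,

$$
s_1=a/\alpha,\qquad s_{k+1}=\tanh(2s_k).
$$

By concavity and $\tanh1>3/4$, we have $\tanh(2s)\ge3s/2$ on $[0,1/2]$. Hence some $s_k$ exceeds $1/2$. At that landing $\|\mathbf X(T_k^-)\|>\sigma\alpha/2$, however small $a$ is.

The gains play no role in this argument, so $c_{h3}$ may be arbitrarily high. For (10), let $\mathbf M:=\boldsymbol\Delta_\eta\mathbf E_\eta$ and $V_\eta(\boldsymbol\eta):=\|\boldsymbol\eta\|^2+K\|\mathbf M\boldsymbol\eta\|^2$ with any $K>2$. Because $\mathbf M^2=\mathbf 0$,

$$
V_\eta(\mathbf M\boldsymbol\eta+\mathbf d_\Delta)\le2V_\eta(\mathbf M\boldsymbol\eta)+2V_\eta(\mathbf d_\Delta)
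\le\frac2K V_\eta(\boldsymbol\eta)+2\big(1+K\|\mathbf M\|^2\big)\alpha^2 .
$$

Thus (10) holds with $c_{\eta3}=2/K$. □

**Remark 3 (The gap in the original proof).** The proof in [1] reaches $V|_{k+1}^+\le c_{v1}V|_k^++c_{v2}$ with $c_{v1}<1$. It then shrinks the weights in $V$ to make $c_{v2}$ small and concludes that $V|_{k+1}^+\le V|_k^+$. This inference requires $V|_k^+\ge c_{v2}/(1-c_{v1})$, which fails near the origin whenever $c_{v2}>0$. The recursion yields geometric convergence to a neighborhood of the origin, as does (9).

## V. Discussion

The proofs of Theorems 1 and 2 use only Proposition 1, variation of constants, and one induction. They dispense with the two theorems on impulsive systems, the two Lyapunov equations, the choice of weights, and the multiple-Lyapunov-function theorem used in [1]. They also show that pre-impact states remain where the Lipschitz estimate applies, which [1] leaves implicit.

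The full-order results concern the error model (5) and share its limitations. Landing times are fixed, torque and contact constraints are absent, and the discrepancy bounds are assumed rather than derived from the mechanics. The constant $C$ depends on the gains and may be large because of high-gain transients. Proposition 3 concerns the hypotheses of the original theorem and does not bear on the experiments in [1]. When model error persists along the nominal gait, the applicable guarantee under the hypotheses of Theorem 2 is $\limsup_{t\to\infty}\|\mathbf X(t)\|\le C\bar D$.

## VI. Conclusion

The identity $\mathbf J\mathbf E\mathbf J=\mathbf 0$ proves the ALIP-DRS stability theorem at full strength. Under (A1), (A2), and the gain condition (8), one further induction bounds the full-order error. Under the same assumptions, the Lyapunov stability claimed in [1] holds precisely when the discrepancy vanishes in the sense of (V), and that condition cannot be omitted.
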